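# The exact almost sure rate of the risk in the scenario approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a convex scenario program in $d$ variables receives an infinite sequence of independent and identically distributed constraints, the violation probability $V_N$ of its solution is known to tend to zero almost surely. This paper finds the exact rate. We assume feasibility, compact sublevel sets, and a lexicographic tie-break, but not nondegeneracy. Let $R_N$ be the number of times the solution has changed up to sample size $N$. Then either the solution reaches an essential robust solution in finitely many steps, or $\limsup NV_N/\ln R_N=1$ almost surely. In the second case the dimension enters only at the next order: $\limsup\,(NV_N-\ln R_N)/\ln\ln R_N$ is a constant in $[1,d+1]$, and every value in this interval is attained by a linear program. The upper estimate comes from a risk certificate that is valid for all sample sizes at once and is computed from $N$, $R_N$, $d$, and the confidence level. The growth condition on its thresholds is necessary and sufficient.

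**Key words.** scenario approach, violation probability, law of the iterated logarithm, time-uniform bounds

**AMS subject classifications.** 90C15, 90C25, 60F15

## 1. Introduction

Let $\Theta\subseteq\mathbb R^d$ be closed and convex, and let a closed convex set $\Theta_\delta\subseteq\Theta$ be attached to each point $\delta$ of a probability space $(\Delta,\mathcal F,\mathsf P)$. Given independent draws $\delta^{(1)},\delta^{(2)},\dots$ from $\mathsf P$, the scenario approach [7] computes the solution $\theta_N^*$ of

$$
\min_{\theta\in\Theta}\ c^\top\theta\quad\text{subject to}\quad\theta\in\Theta_{\delta^{(i)}},\quad i=1,\dots,N. \tag{1}
$$

Ramponi [19] regarded $(\theta_N^*)$ as a stochastic process and identified its target, the *essential robust problem*

$$
\min_{\theta\in\Theta}\ c^\top\theta\quad\text{subject to}\quad\mathsf P[\theta\in\Theta_\delta]=1. \tag{2}
$$

We also write $\mathsf P$ for the law of the whole sequence, and $\mathsf E$ for the corresponding expectation.

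**Definition 1.** *The* violation probability, *or* risk, *of $\theta$ is $\mathsf V(\theta)=\mathsf P[\theta\notin\Theta_\delta]$, and $V_N=\mathsf V(\theta_N^*)$. A* revision *occurs at time $n\ge1$ if $\theta_n^*\ne\theta_{n-1}^*$. Its indicator is $X_n$, and $R_N=X_1+\dots+X_N$.*

Two known results, each valid under the existence and tie-break conventions of its source, are our starting point.

**Theorem 2.** (a) (Campi and Garatti [8]) *For $\varepsilon\in(0,1)$ and $N\ge d$,*

$$
\mathsf P[V_N>\varepsilon]\le\sum_{k=0}^{d-1}\binom Nk\varepsilon^k(1-\varepsilon)^{N-k}.
$$

(b) (Ramponi [19, Proposition 12]) *Almost surely $V_N\to0$.*

Part (b) is the probabilistic core of the consistency theorem of [19]. It is deduced from (a) by the Borel–Cantelli lemma, and that argument in fact gives $V_N=O(\ln N/N)$. For any single $N$, however, (a) puts the risk at order $d/N$ or less. How far can (b) be improved? The following family of linear programs shows that the answer cannot be one function of $N$.

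*Example 1.* Let $K\subseteq[0,1]$ be a closed set containing $0$ and $1$, and put $\varphi(u)=\max(K\cap[0,u])$. Let $\delta=(i,u)$ be uniform on $\{1,\dots,d\}\times(0,1)$, and take

$$
\Theta=[0,1]^d,\qquad c=-(1,\dots,1)^\top,\qquad\Theta_\delta=\{\theta\in\Theta:\theta_i\le\varphi(u)\}.
$$

The $i$th coordinate of $\theta_N^*$ is $\varphi$ of the smallest $u$ observed with label $i$, or $1$ if there is none. Writing $\bar\theta$ for the average of the coordinates of $\theta$, we have

$$
\mathsf V(\theta)\ge\bar\theta,\quad\text{with equality if }\theta\in K^d. \tag{3}
$$

Take $d=1$. If $K=[0,1]$, then $V_N$ is the minimum of $N$ uniform variables, and $\limsup NV_N/\ln\ln N=1$ [17, 20]. If $K$ consists of $0$ and a rapidly decreasing sequence, then $NV_N$ is still unbounded, but it can grow as slowly as desired (Proposition 13). □

The two cases obey the same law once time is measured in revisions. The main result of this paper is that the law holds for every convex scenario program satisfying Assumption 1 below. Unless (1) solves (2) exactly after finitely many samples,

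$$
\limsup_{N\to\infty}\frac{NV_N}{\ln R_N}=1\quad\text{almost surely}. \tag{4}
$$

The constant depends neither on the distribution nor on the dimension, and $R_N$ is observable. The inequality "$\ge$" in (4) limits any improvement of Theorem 2(b) on each individual problem, and "$\le$" shows that this limit is reached.

**Structure of the paper.** Section 2 gives the assumptions, summarizes the results, and compares them with earlier work. Section 3 develops properties of the sequence of revisions. Section 4 proves the upper bound, the lower bound, and (4). Section 5 shows that both bounds are sharp and translates them into rates in $N$. Section 6 concludes.

## 2. Formalization of the problem

### 2.1. The sequence of scenario programs

Order $\Theta$ by comparing the vectors $(c^\top\theta,\theta_1,\dots,\theta_d)$ lexicographically, and denote this order by $\prec$. For a finite set $I$ of indices, let $\theta^*(I)$ be the $\prec$-least point of $\Theta$ that lies in $\Theta_{\delta^{(i)}}$ for all $i\in I$. With $[N]=\{1,\dots,N\}$, we set $\theta_N^*=\theta^*([N])$. In particular, $\theta_0^*$ solves the problem with no sampled constraints.

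The following assumption is in force throughout.

**Assumption 1.** *The sets $\{\theta\in\Theta:c^\top\theta\le t\}$, $t\in\mathbb R$, are compact, and (1) is almost surely feasible for every $N\ge0$. The set $\{(\theta,\delta):\theta\in\Theta_\delta\}$ and the maps $\theta_N^*$ are measurable.*

**Definition 3.** *An index $i\in[N]$ is a* support constraint *if $\theta^*([N]\setminus\{i\})\ne\theta_N^*$, and $s_N$ is the number of such indices. The problem is*

- nondegenerate *if, almost surely and for all $N$, the support constraints alone yield $\theta_N^*$;*
- *of* full complexity *if it is nondegenerate and $\liminf_N\mathsf P[s_N=d]>0$;*
- terminating *if almost surely $V_N=0$ for all large $N$.*

The fully supported problems of [8], for which $s_N=d$ whenever $N\ge d$, have full complexity. So does Example 1 with $K=[0,1]$.

### 2.2. A universal rate: main results of the paper

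Let $d+2\le a_0\le a_1\le\cdots$ be thresholds, and consider the event

$$
NV_N>a_{R_N}\quad\text{for infinitely many }N. \tag{5}
$$

We prove the following.

- If $\sum_j a_j^de^{-a_j}<\infty$, then (5) has probability $0$ for every problem, and there is an explicit bound on the probability that the threshold is ever crossed (Theorem 8). If this series diverges, then (5) has probability $1$ for every problem of full complexity (Theorem 12).
- If $\sum_je^{-a_j}=\infty$, then (5) has probability $1$ for every nonterminating problem (Theorem 9). If this series converges, then (5) has probability $0$ for some nonterminating problem (Proposition 13).
- Every nonterminating problem satisfies (4), with a second-order constant in $[1,d+1]$ (Theorem 10). All values in this interval occur (Theorem 14).

### 2.3. Discussion of the assumptions and comparison with literature

The coercivity condition of [19, Assumption 4] is weaker than our compactness condition, but it is enough for (4) and its second-order refinement. Under that condition there is an almost surely finite stopping time $\hat N$ at which the feasible set $\Theta'$ of (1) has compact sublevel sets [19, Lemma 10]. Conditionally on the first $\hat N$ scenarios, the remaining process satisfies Assumption 1 with $\Theta'$ in place of $\Theta$. Count revisions from $\hat N$ onward. The shift in the sample size then changes $NV_N$ by $\hat NV_N\to0$, which affects neither limit.

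The consistency theorem of [19] has been extended to nonconvex problems in [2, 18]. The recent sharp risk bounds of [5, 6, 12] concern a fixed sample size, and the incremental scheme of [13] stops at one of finitely many preassigned sizes. We know of no earlier determination of the almost sure rate of $V_N$ for general convex scenario programs.

The closest results concern scalar extremes. Iterated logarithm laws and series tests for extreme uniform order statistics go back to Kiefer [17] and Robbins and Siegmund [20]. Klass [16] obtained the series test for the maxima of an arbitrary distribution. Time-uniform risk bounds for a scalar conformal threshold appear in [15]. Our setting differs in that a revision can increase $V_N$, the process is not an order statistic, and the thresholds in (5) are random.

Counting revisions also has a precedent in learning theory [1]. A hypothesis that has survived $H$ fresh observations since its $j$th revision has risk $O(\ln(j/\beta)/H)$ with confidence $1-\beta$. This says nothing just after a revision. Theorem 8 replaces $H$ by the whole sample size, although the solution was computed from that sample.

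Several of our tools are borrowed. Lemma 5 uses backward analysis, as in [11]. Lemma 6 is a conditional form of the sampling argument of Clarkson and Shor [10] and Chazelle and Friedman [9]. Applying the Borel–Cantelli lemma only at times of change is an idea of Barndorff-Nielsen [3]. The use of holding times in Theorem 9 is familiar from record theory [21]. The main new step is in Theorem 8, where the current risk is decoupled from the number of past revisions.

## 3. Fundamental properties of the revisions

Let $\mathcal F_n$ be generated by the first $n$ scenarios. Let $\mathcal G_n$ be the $\sigma$-algebra of events invariant under permutations of the first $n$ scenarios.

We use two classical facts. The Hewitt–Savage law says that an event invariant under all finite permutations has probability $0$ or $1$. Lévy's form of the Borel–Cantelli lemma concerns events $E_n$ adapted to a filtration. It says that, almost surely, $\sum\mathbb 1(E_n)$ diverges exactly when the sum of the one-step conditional probabilities does, and that the partial sums are then asymptotically equivalent.

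The first lemma is standard, and it is our only use of convexity.

**Lemma 4.** *Almost surely, the following hold for every finite set $J$ of indices.*

1. *For $I\subseteq J$, we have $\theta^*(I)=\theta^*(J)$ if and only if $\theta^*(I)$ satisfies all the constraints in $J$.*
2. *There is $B\subseteq J$ with $|B|\le d$ such that $\theta^*(I)=\theta^*(J)$ whenever $B\subseteq I\subseteq J$.*

*Proof.* Point 1 follows from the definition of $\theta^*$. For point 2, the set $C=\{\theta\in\Theta:\theta\prec\theta^*(J)\}$ is convex, and the family consisting of $C$ and the sets $\Theta_{\delta^{(j)}}$, $j\in J$, has empty intersection. By Helly's theorem, at most $d+1$ members already have empty intersection. One of them is $C$, since the others all contain $\theta^*(J)$. Let $B$ index the remaining ones. Then $\theta^*(B)=\theta^*(J)$, and the claim for $I$ follows. ∎

Every support constraint belongs to $B$, so $s_N\le d$. By point 1,

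$$
\mathsf P[X_{N+1}=1\mid\mathcal F_N]=V_N. \tag{6}
$$

Thus, almost surely, a solution with positive risk is eventually revised and a solution with zero risk never is. The event that $V_N=0$ for all large $N$ is invariant under finite permutations. Hence either the problem is terminating, or almost surely $V_N>0$ for all $N$ and $R_N\to\infty$.

In the terminating case the final solution solves (2). It is feasible for (2), and each point of a fixed minimizing sequence for (2) is almost surely feasible for all the programs (1).

**Lemma 5.** *We have $\mathsf P[X_n=1\mid\mathcal G_n]=s_n/n\le d/n$. Almost surely, $R_N\le(d+2)\log_2(N+1)$ for all large $N$. If the problem is nondegenerate and $V_0>0$, then almost surely $\liminf R_N/\ln N>0$.*

*Proof.* We have $X_n=1$ exactly when $n$ is a support constraint of $[n]$. Averaging over permutations gives the first claim.

For $n'>n$, both $X_{n'}$ and $s_{n'}$ are $\mathcal G_n$-measurable. Conditioning successively on $\mathcal G_1,\dots,\mathcal G_N$ therefore gives, for $\lambda>0$,

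$$
\mathsf E\prod_{n=1}^N\frac{\lambda^{X_n}}{1+(\lambda-1)s_n/n}=1. \tag{7}
$$

With $\lambda=2$ we obtain $\mathsf E\,2^{R_N}\le\prod_{n\le N}(1+d/n)\le(N+1)^d$. Markov's inequality and the Borel–Cantelli lemma give the second claim.

With $\lambda=1/2$ and $N=2^k$, the same two tools show that the product in (7) is eventually at most $k^2$. Hence, for these $N$,

$$
R_N\ln2\ge\sum_{n\le N}\frac{s_n}{2n}-2\ln k.
$$

If $V_0>0$, then $\theta_n^*\ne\theta_0^*$ for all large $n$, and nondegeneracy forces $s_n\ge1$. Since $R_N$ is nondecreasing, the last claim follows. ∎

**Lemma 6.** *Let $m\ge0$ and $d\le n\le N$, and let $g\ge0$ be a Borel function. Then*

$$
\mathsf E[g(V_{m+N})\mid\mathcal F_m]\le\frac{\binom Nd}{\binom nd}\,\mathsf E\big[g(V_{m+n})(1-V_{m+n})^{N-n}\mid\mathcal F_m\big]. \tag{8}
$$

*In particular, $V_N<1$ almost surely for $N>d$, and $\mathsf EV_N^2\le C_0/N^2$ for $N\ge1$, where $C_0=9\cdot4^d$.*

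*Proof.* Let $I$ be an $n$-element subset of $\{m+1,\dots,m+N\}$. By Lemma 4 (point 1) and independence,

$$
\mathsf E\big[g(V_{m+N})\,\mathbb 1\big(\theta^*([m]\cup I)=\theta^*_{m+N}\big)\mid\mathcal F_m\big]=\mathsf E\big[g(V_{m+n})(1-V_{m+n})^{N-n}\mid\mathcal F_m\big].
$$

By Lemma 4 (point 2), the indicator equals $1$ for at least $\binom{N-d}{n-d}$ of the $\binom Nn$ sets $I$. Summing over $I$ gives (8), because $\binom Nn/\binom{N-d}{n-d}=\binom Nd/\binom nd$.

Taking $m=0$, $n=d$, and $g=\mathbb 1_{\{1\}}$ proves that $V_N<1$. The moment bound is trivial for $N<2d$. For $N\ge2d$, take $m=0$, $n=\lceil N/2\rceil$, and $g(v)=v^2$. The ratio of binomial coefficients is at most $\binom{2d}d\le4^d$, and $v^2(1-v)^{N-n}\le(N-n)^{-2}\le9/N^2$. ∎

The next proposition is a converse to the Borel–Cantelli lemma, in the spirit of Klass's criterion [16]. It does not require $V_N$ to be monotone.

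**Proposition 7.** *Let $\varepsilon_N\ge0$ and $p_N=\mathsf E[V_N\mathbb 1(V_N>\varepsilon_N)]$. If $\sum_Np_N=\infty$, then almost surely $V_N>\varepsilon_N$ infinitely often.*

*Proof.* Let $Y_N=\mathbb 1(V_N>\varepsilon_N)X_{N+1}$, so that $\mathsf EY_N=p_N$. We estimate $\mathsf E[Y_{T-1}Y_N]$ for $1\le T\le N$. Note that $Y_{T-1}\le X_T$, that $Y_{T-1}$ is $\mathcal F_T$-measurable, and that $Y_N$ is measurable with respect to $\mathcal G_N\subseteq\mathcal G_T$.

Suppose first that $N<2T$. Lemma 5 gives $\mathsf E[Y_{T-1}Y_N]\le dp_N/T$. For fixed $N$, these bounds sum over $T$ to at most $dp_N$.

Now let $N\ge2T$. Put $\theta'=\theta^*(\{T+1,\dots,N\})$ and $D=\{\theta'\ne\theta_N^*\}\in\mathcal G_T$. Lemma 4 (point 2) and averaging over permutations give $\mathsf P[D\mid\mathcal G_N]\le dT/N$. Therefore

$$
\mathsf E[Y_{T-1}Y_N\mathbb 1(D)]\le\frac dT\,\mathsf E[Y_N\mathbb 1(D)]\le\frac{d^2p_N}N.
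$$

These bounds sum over $T$ to at most $d^2p_N$.

Off $D$, the variable $Y_N$ can be computed from $\theta'$ and $\delta^{(N+1)}$, which are independent of $\mathcal F_T$. Hence

$$
\mathsf E[Y_{T-1}Y_N\mathbb 1(D^c)]\le p_{T-1}\,\mathsf E[V_{N-T}\mathbb 1(V_{N-T}>\varepsilon_N)].
$$

If $V_{N-T}\le1/(T+1)$, then with conditional probability at least $1/e$ no revision occurs in the next $T$ steps. The last expectation is therefore at most

$$
e\,p_N+(T+1)\,\mathsf EV_{N-T}^2\le e\,p_N+\frac{C_0(T+1)}{(N-T)^2}.
$$

The second term sums over $N\ge2T$ to at most $4C_0$.

Let $Z=\sum_{N\le L}Y_N$. Combining the estimates,

$$
\mathsf EZ^2\le2e(\mathsf EZ)^2+(1+2d+2d^2+8C_0)\,\mathsf EZ.
$$

Since $\mathsf EZ\to\infty$ as $L\to\infty$, the Paley–Zygmund inequality shows that $\sum_NY_N=\infty$ with positive probability. Thus $\{V_N>\varepsilon_N\text{ infinitely often}\}$ has positive probability, and the Hewitt–Savage law completes the proof. ∎

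## 4. The rate of convergence of the risk

Let $\tau_j$ be the time of the $j$th revision, with $\tau_j=\infty$ if there is none. Put

$$
Q(a)=e^{-a}\sum_{k=0}^d\frac{a^k}{k!},\qquad b(n,v)=\binom ndv^d(1-v)^{n-d}.
$$

In Bernoulli trials with parameter $v$, the quantity $v\,b(n,v)$ is the probability that success number $d+1$ occurs at trial $n+1$. Hence, for $0<v<1$ and integers $M$ with $Mv\ge d+1$,

$$
\sum_{n\ge M}v\,b(n,v)=\mathsf P[\mathrm{Bin}(M,v)\le d]\le Q(Mv). \tag{9}
$$

The inequality follows from Hoeffding's theorem [14, Theorem 4]. That theorem says that if $S$ is a sum of $n$ independent Bernoulli variables and $k\le\mathsf ES-1$ is an integer, then $\mathsf P[S\le k]\le\mathsf P[\mathrm{Bin}(n,\mathsf ES/n)\le k]$. To obtain (9), add trials with parameter $0$ and let $n\to\infty$.

**Theorem 8 (upper bound).** *Let $d+2\le a_0\le a_1\le\cdots$. For every problem satisfying Assumption 1,*

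$$
\mathsf P[NV_N>a_{R_N}\text{ for some }N]\le26(d+1)^2\sum_{j\ge0}Q(a_j-1). \tag{10}
$$

*If $\sum_ja_j^de^{-a_j}<\infty$, then almost surely $NV_N\le a_{R_N}$ for all large $N$.*

*Proof.* Let $Z=\sum_N\mathbb 1(NV_N>a_{R_N})X_{N+1}$. If $NV_N>a_{R_N}$, this inequality persists until the next revision, which almost surely occurs. So one crossing implies $Z\ge1$, and infinitely many crossings imply $Z=\infty$. Since $Q(a-1)\le e(d+1)a^de^{-a}$ for $a\ge1$, both claims follow once we show that

$$
\mathsf EZ=\sum_N\mathsf E[V_N\mathbb 1(NV_N>a_{R_N})]
$$

is at most the right-hand side of (10). Only $N>d+2$ contributes, so by Lemma 6 we need only consider risks in $(0,1)$.

*Step 1: levels of risk.* Let $\ell_0=d+1$ and $\ell_{k+1}=\ell_k+\lfloor\ell_k/d\rfloor$. Then

$$
1+\frac1{2d}\le\frac{\ell_{k+1}}{\ell_k}\le1+\frac1d,
$$

so the intervals $I_k=[d/\ell_k,(d+1)/\ell_k)$ cover $(0,1)$. Define

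$$
m_k=\Big\lfloor\frac{\ell_k}{d+1}\Big\rfloor,\qquad n_k=\ell_k-1,\qquad t_k=m_k+n_k+\ell_k\le\tfrac52\ell_k.
$$

Let $v\in I_k$. Then $m_kv<1$. Moreover, $d=\lfloor(n_k+1)v\rfloor$ is a mode of $\mathrm{Bin}(n_k,v)$, whose variance is less than $d+1$. By Chebyshev's inequality, this law gives mass at least $3/4$ to a set of at most $5\sqrt{d+1}$ integers. Consequently

$$
b(n_k,v)\ge\frac1{7\sqrt{d+1}}. \tag{11}
$$

*Step 2: freezing the count of revisions.* Fix $k$, and write $m=m_k$, $n=n_k$, and $a=a_{R_m}$. The threshold $a$ is $\mathcal F_m$-measurable.

Suppose that $V_N\in I_k$ and $NV_N>a_{R_N}$. Then $N>(d+2)\ell_k/(d+1)>m+n$, so $a_{R_N}\ge a$. Writing $N=m+N'$, we get $N'>n$ and $N'V_N>a-1$.

For each $N'$, apply (8) with $g(v)=v\,\mathbb 1(v\in I_k,\ N'v>a-1)$. With $W=V_{m+n}$, this gives

$$
\begin{aligned}
\sum_N\mathsf E\big[V_N\mathbb 1(V_N\in I_k,\ NV_N>a_{R_N})\mid\mathcal F_m\big]
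&\le\mathsf E\Bigg[\mathbb 1(W\in I_k)\sum_{N':\,N'W>a-1}\frac{W\,b(N',W)}{b(n,W)}\ \Bigg|\ \mathcal F_m\Bigg]\\
&\le7\sqrt{d+1}\;Q(a-1)\,\mathsf P[W\in I_k\mid\mathcal F_m].
\end{aligned}
$$

The second inequality uses (9), (11), and the fact that $Q$ is decreasing.

*Step 3: charging levels to revisions.* On $\{W\in I_k\}$, the conditional probability given $\mathcal F_{m+n}$ of a revision during the next $\ell_k$ steps is $1-(1-W)^{\ell_k}\ge1-1/e$. Summing over $k$, we obtain

$$
\mathsf EZ\le\frac{7\sqrt{d+1}}{1-1/e}\;\mathsf E\sum_kQ(a_{R_{m_k}}-1)\,\mathbb 1(R_{t_k}>R_{m_k}). \tag{12}
$$

Fix $j$. If $R_{m_k}=j<R_{t_k}$, then $m_k<\tau_{j+1}\le t_k$, and so

$$
\tfrac25\tau_{j+1}\le\ell_k<(d+1)\tau_{j+1}.
$$

Since $\ln(\ell_{k+1}/\ell_k)\ge1/(2d+1)$, the number of such $k$ is, on every sample path, at most

$$
1+(2d+1)\ln\tfrac{5(d+1)}2\le2(d+1)\ln\tfrac{5(d+1)}2\le2.33\,(d+1)^{3/2}.
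$$

The last step uses $\ln x\le2\sqrt x/e$. Group the terms of (12) by the value $j$ of $R_{m_k}$. As $7\cdot2.33/(1-1/e)<26$, the required bound follows. ∎

*Remark.* The function $Q$ is the upper tail of a Gamma variable with shape $d+1$, and $Q\big(d+1+\sqrt{2(d+1)L}+L\big)\le e^{-L}$ [4, section 2.4]. Choose $\beta\in(0,1)$ and nonincreasing weights $w_j>0$ with sum $1$. By (10), with confidence $1-\beta$, simultaneously for all $N\ge1$,

$$
V_N\le\frac{d+2+\sqrt{2(d+1)L_{R_N}}+L_{R_N}}N,\qquad L_j=\ln\frac{26(d+1)^2}{\beta w_j}.
$$

The experimenter may therefore stop sampling by any rule. The numerator increases only when the solution is revised. For $w_j$ proportional to $1/((j+2)\ln^2(j+2))$, it is asymptotic to $\ln R_N$. □

**Theorem 9 (lower bound).** *Let $a_j>0$ and $\sum_je^{-a_j}=\infty$. For every nonterminating problem satisfying Assumption 1, almost surely $NV_N>a_{R_N}$ infinitely often.*

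*Proof.* Almost surely every $\tau_j$ is finite and $W_j=V_{\tau_j}$ is positive. Apply Theorem 8 with the thresholds $d+2+2\ln(j+1)$. Since $\tau_j\ge j$, this gives $W_j=O(\ln j/j)$ almost surely.

Let $E_j=\{(\tau_{j+1}-\tau_j)W_j>a_j\}\in\mathcal F_{\tau_{j+1}}$. Given $\mathcal F_{\tau_j}$, the holding time $\tau_{j+1}-\tau_j$ is geometric with parameter $W_j$. Hence, when $W_j<1$,

$$
\mathsf P[E_j\mid\mathcal F_{\tau_j}]=(1-W_j)^{\lfloor a_j/W_j\rfloor}\ge\exp\Big(-\frac{a_j}{1-W_j}\Big).
$$

For all large $j$ with $a_j\le2\ln j$, the right-hand side is at least $e^{-a_j-1}$. The remaining indices contribute a finite amount to $\sum e^{-a_j}$. So the conditional probabilities have infinite sum, and by Lévy's lemma infinitely many $E_j$ occur.

On $E_j$ with $j\ge1$, the time $N=\tau_{j+1}-1$ satisfies $R_N=j$, $V_N=W_j$, and $N\ge\tau_{j+1}-\tau_j$. Thus $NV_N>a_{R_N}$. ∎

**Theorem 10.** *For every nonterminating problem satisfying Assumption 1, there is a constant $\kappa\in[1,d+1]$ such that, almost surely,*

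$$
\limsup_{N\to\infty}\frac{NV_N-\ln R_N}{\ln\ln R_N}=\kappa.
$$

*In particular, (4) holds.*

*Proof.* Take thresholds equal to $\ln j+\lambda\ln\ln j$ for large $j$. Theorem 9 applies with $\lambda=1$, and Theorem 8 applies with every $\lambda>d+1$. So the limit superior lies in $[1,d+1]$.

For large $N$, a finite permutation of the scenarios leaves $V_N$ unchanged and changes $R_N$ by a bounded amount. It therefore does not change the limit superior, which is constant by the Hewitt–Savage law. ∎

## 5. Sharpness, and back to the sample size

The following lemma provides both of our lower bounds involving $a_j^de^{-a_j}$.

**Lemma 11.** *Let $\mu$ be a measure on $[0,1]$ such that, for all $N\ge d$,*

$$
\mathsf P[V_N\in dv]\ge\binom Nd(1-v)^{N-d}\,\mu(dv).
$$

*Suppose that there are $\rho\in(0,1)$, $c_0>0$, and a set $S$ of positive integers such that $\mu((\rho^{k+1},\rho^k])\ge c_0\rho^{kd}$ for all $k\in S$. Then there is a positive integer $L$ with the following property. If $d+2\le a_0\le a_1\le\cdots$ and*

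$$
\sum_{k\in S}a_{Lk}^de^{-a_{Lk}}=\infty, \tag{13}
$$

*then (5) has probability $1$.*

*Proof.* Let $j(N)=\lceil(d+2)\log_2(N+1)\rceil$. By Lemma 5 and Proposition 7, it suffices to prove that

$$
\sum_N\mathsf E[V_N\mathbb 1(NV_N>a_{j(N)})]=\infty. \tag{14}
$$

Choose $L$ so that $j(N)\le Lk$ whenever $k\ge1$ and $N\le(2\ln k+1)\rho^{-k-1}$. The indices with $a_{Lk}>2\ln k$ contribute a finite amount to (13). So consider a large $k\in S$ for which $A=a_{Lk}\le2\ln k$.

For $v\in(\rho^{k+1},\rho^k]$, at least $1/(2v)$ integers $N$ satisfy $A<Nv\le A+1$. For each of them,

$$
a_{j(N)}\le A<Nv,\qquad\binom Nd\ge\Big(\frac A{dv}\Big)^d,\qquad(1-v)^{N-d}\ge e^{-A-2}.
$$

Risks in $(\rho^{k+1},\rho^k]$ therefore contribute at least

$$
\frac12\Big(\frac Ad\Big)^de^{-A-2}\int_{(\rho^{k+1},\rho^k]}v^{-d}\,\mu(dv)\ge\frac{c_0}{2e^2d^d}\,A^de^{-A}
$$

to (14). These intervals are disjoint, so (13) implies (14). ∎

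**Theorem 12.** *Let $d+2\le a_0\le a_1\le\cdots$ and $\sum_ja_j^de^{-a_j}=\infty$. Then (5) has probability $1$ for every problem of full complexity. In particular, such problems have $\kappa=d+1$.*

*Proof.* Let $\mu(dv)=\mathsf P[s_d=d,\ V_d\in dv]$. We claim that, almost surely, the support constraints of $[N]$ are exactly $1,\dots,d$ if and only if $s_d=d$ and $\theta_d^*=\theta_N^*$.

If they are $1,\dots,d$, nondegeneracy gives $\theta_d^*=\theta_N^*$, and by Lemma 4 (point 1) none of them can be removed from $[d]$ without changing the solution. Conversely, if $\theta_d^*=\theta_N^*$, the support constraints of $[N]$ lie in $[d]$. By nondegeneracy they yield the solution, and when $s_d=d$ no proper subset of $[d]$ does. This proves the claim.

By symmetry we obtain the identity, familiar from [8],

$$
\mathsf P[s_N=d,\ V_N\in dv]=\binom Nd(1-v)^{N-d}\mu(dv). \tag{15}
$$

The left-hand side has mass at most $1$, so $\mu([0,1/N])\le4(d/N)^d$ for $N\ge\max\{d,2\}$. Let $\eta<1$ be the reciprocal of an integer. By this bound and Lemma 6,

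$$
\mathsf P[s_N=d,\ V_N\le\eta/N]\le4(d\eta)^d,\qquad\mathsf P[V_N>1/(\eta N)]\le C_0\eta^2.
$$

Choose $c_1>0$ with $\mathsf P[s_N=d]\ge2c_1$ for large $N$, and choose $\eta$ so that the two bounds add up to at most $c_1$. Then (15) gives

$$
\mu\big((\eta/N,\,1/(\eta N)]\big)\ge c_1N^{-d}\quad\text{for large }N.
$$

Taking $N=\eta^{-2k-1}$ verifies the hypothesis of Lemma 11 with $\rho=\eta^2$ and with $S$ containing all large integers. Condition (13) holds because $a_j^de^{-a_j}$ is nonincreasing and has infinite sum.

Finally, thresholds equal to $\ln j+(d+1)\ln\ln j$ for large $j$ give $\kappa\ge d+1$. ∎

Theorems 8 and 12 characterize the certificates based on revisions. Let $d+2\le a_0\le a_1\le\cdots$ and $\beta\in(0,1)$. There is a constant $C$ such that, for every problem in $d$ variables, "$NV_N\le a_{R_N}+C$ for all $N$" holds with confidence $1-\beta$ *if and only if* $\sum_ja_j^de^{-a_j}<\infty$.

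We turn to the sharpness of Theorem 9. The next example has one variable, and idle variables embed it in any dimension.

**Proposition 13.** *In Example 1, let $d=1$ and $K=\{0\}\cup\{q_k:k\ge0\}$, where $1=q_0>q_1>\cdots>0$ and $\sum_kq_{k+1}/q_k<\infty$. This problem is nonterminating, and (5) has probability $0$ for every nondecreasing positive sequence with $\sum_je^{-a_j}<\infty$. Given any $\omega_N\to\infty$, the $q_k$ can be chosen so that $NV_N=o(\omega_N)$ almost surely.*

*Proof.* Let $T_k$ be the first time at which $u<q_k$ is observed. It is geometric with parameter $q_k$, and $V_N=q_k>0$ for $T_{k-1}\le N<T_k$.

The probabilities $\mathsf P[T_{k+1}=T_k]=q_{k+1}/q_k$ are summable. So, almost surely, there is an integer $C$ such that $R_N\ge k-C$ whenever $V_N=q_k$.

We also have $\mathsf P[(T_k-1)q_k>a]\le e^{-a}$. Hence, almost surely, for every integer $C$ we have $(T_k-1)q_k\le a_{k-C}$ for all large $k$. For large $N$ with $V_N=q_k$, it follows that

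$$
NV_N\le(T_k-1)q_k\le a_{k-C}\le a_{R_N}.
$$

For the last claim, the Borel–Cantelli lemma gives $(T_k-1)q_k\le2\ln k$ and $T_{k-1}\ge1/(k^2q_{k-1})$ for all large $k$. Choose the sequence so that $\omega_N\ge k$ whenever $k\ge2$ and $N\ge1/(k^2q_{k-1})$. Then eventually $NV_N/\omega_N\le2\ln k/k$ when $V_N=q_k$. ∎

Mixing the continuous and discrete cases of Example 1 produces every possible second-order constant.

**Theorem 14.** *For every $\gamma\in[0,d]$, there is a nonterminating linear scenario program in $d$ variables with $\kappa=d+1-\gamma$.*

*Proof.* Let $S=\{\lfloor n(\ln n)^\gamma\rfloor:n\ge3\}$. Comparison of series shows that

$$
\sum_{\sigma\in S}\frac{(\ln\sigma)^{d-\lambda}}\sigma<\infty\quad\Longleftrightarrow\quad\lambda>d+1-\gamma. \tag{16}
$$

In Example 1 take

$$
K=\{0\}\cup\{2^{-k}:k\ge0\}\cup\bigcup_{\sigma\in S}[2^{-\sigma-1},2^{-\sigma}].
$$

Let $U_N$ be the smallest of the first $N$ values of $u$. Since $\varphi(u)\ge u/2$, (3) gives $V_N\ge U_N/2>0$, so the problem is nonterminating.

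The number of record minima among $N$ uniform variables is almost surely asymptotic to $\ln N$. By Lévy's lemma, so is $\sum_{n<N}U_n$. Applying Lévy's lemma to (6) then gives $\liminf R_N/\ln N\ge1/2$. Moreover, $\mathsf P[U_N<N^{-3}]\le N^{-2}$. Hence, almost surely, for all large $N$,

$$
R_N\ge\tfrac13\ln N,\qquad V_N\ge\tfrac12N^{-3}. \tag{17}
$$

*Lower estimate.* On each cube $(2^{-\sigma-1},2^{-\sigma})^d$ with $\sigma\in S$, the solution $\theta_N^*$ has density

$$
d!\,d^{-d}\binom Nd(1-\bar\theta)^{N-d}.
$$

Let $\mu$ be the image under $\theta\mapsto\bar\theta$ of $d!\,d^{-d}$ times Lebesgue measure on these cubes. Lemma 11 applies with $\rho=1/2$. By (16), condition (13) holds for thresholds equal to $\ln j+(d+1-\gamma)\ln\ln j$ for large $j$. Hence $\kappa\ge d+1-\gamma$.

*Upper estimate.* Fix $\lambda>d+1-\gamma$, so that $\lambda>1$, and put $A(k)=\ln k+\lambda\ln\ln k$. For large $k$, let $B_k$ be the event that

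$$
2^{-k-1}<V_N\le2^{-k}\quad\text{and}\quad NV_N>A(k)\quad\text{for some }N.
$$

On $B_k$, round each coordinate of this $\theta_N^*$ down to a multiple of $h=2^{-k}/A(k)$, and call the result $\zeta$. The point $\zeta$ satisfies the first $N$ constraints, and

$$
N\bar\zeta\ge NV_N\big(1-2/A(k)\big)>A(k)-2.
$$

By (3), for each fixed $\zeta$ the probability that this happens for some $N$ is at most $e^{2-A(k)}$.

It remains to count the possible points $\zeta$. The coordinates of $\theta_N^*$ lie in $K\cap[0,d2^{-k}]$, so each coordinate of $\zeta$ has at most $dA(k)+1$ possible values. If no interval $[2^{-\sigma-1},2^{-\sigma}]$ with $\sigma\in S$ meets $[h,d2^{-k}]$, it has at most $2+\log_2(dA(k))$ possible values.

Such an interval meets $[h,d2^{-k}]$ only if $k-1-\log_2d\le\sigma\le k+\log_2A(k)$. For each large $\sigma$, this allows $O(\ln\ln\sigma)$ values of $k$, all asymptotic to $\sigma$. Summing over large indices, we get, for some constant $C$,

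$$
\sum_k\mathsf P[B_k]\le C\sum_k\frac{(\ln\ln k)^d}{k(\ln k)^\lambda}+C\sum_{\sigma\in S}\frac{(\ln\ln\sigma)(\ln\sigma)^{d-\lambda}}\sigma.
$$

The first series converges because $\lambda>1$. The second converges by (16), applied with a slightly smaller $\lambda$. So only finitely many $B_k$ occur.

Let $k_N$ be defined by $2^{-k_N-1}<V_N\le2^{-k_N}$. Then $k_N\to\infty$, and $k_N=O(R_N)$ by (17). Thus eventually $NV_N\le A(k_N)\le A(R_N)+O(1)$, and $\kappa\le\lambda$. Letting $\lambda$ decrease to $d+1-\gamma$ completes the proof. ∎

We can now answer the question of section 1 in terms of the sample size alone.

**Corollary 15.** *Under Assumption 1, the following hold almost surely.*

1. *For every problem,*
$$
\limsup_{N\to\infty}\frac{NV_N-\ln\ln N}{\ln\ln\ln N}\le d+1,
$$
*with equality for every problem of full complexity.*
2. *For every nondegenerate problem with $V_0>0$, $\ \limsup NV_N/\ln\ln N=1$.*
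3. *For every nonterminating problem, $\limsup NV_N=\infty$.*

*Proof.* Point 1 is trivial for terminating problems. For the others, Lemma 5 gives $\ln R_N\le\ln\ln N+O(1)$. If the problem is nondegenerate and $V_0>0$, which includes the case of full complexity, Lemma 5 shows that it is nonterminating and that $\ln R_N=\ln\ln N+O(1)$. Now apply Theorems 10 and 12. ∎

By Proposition 13, no fixed rate of divergence can be added to point 3.

## 6. Conclusions

Under Assumption 1, the convergence $V_N\to0$ of [19] can always be strengthened to $V_N=O(\ln\ln N/N)$. It can be strengthened to $V_N=O(1/N)$ only when the scenario program solves the essential robust problem in finitely many steps. For every other problem the exact upper envelope is $\ln R_N/N$, and the dimension affects only the next term.

Two questions remain open here.

- We have not optimized the factor $26(d+1)^2$ in (10), and we do not know whether an absolute constant can replace it.
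- Theorem 10 shows that $\kappa$ is a property of the problem, and Theorem 14 gives its range. It would be useful to express $\kappa$ directly through the distribution of the constraints.
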